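# CIEDA: Cauchy Initialised EDA and the price of not knowing the intrinsic subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a function on $\mathbb R^D$ depends on only $k$ linear combinations of its inputs, and that good values occur in the box $[-1,1]^D$. An idealised optimiser that knows these combinations can sample uniformly from the $k$-dimensional projection of the box. We ask what it costs to match it without this knowledge, when evaluated and returned points may lie outside the box, as in the random embedding EDA of Sanyang and Kabán. In the worst case the answer is a factor of $\pi^k$. A vector of independent Cauchy variables hits every region of every such projection with at least $\pi^{-k}$ times the idealised probability, whatever $D$ is. Gaussian embeddings lose a factor of order at least $D^{(k-1)/2}$ in the same comparison. For large $D$ and rare targets, no adaptive black-box algorithm improves on $\pi^k$. The proof rests on a sharp inequality for projections of the product Cauchy law, which at the origin is Reisner's case of Mahler's inequality.

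**Keywords:** Estimation of Distribution Algorithm, Black-box complexity, Intrinsic dimension, Cauchy distribution.

## 1 Introduction

Objective functions with many inputs often respond to few directions. If these are coordinate directions, uniform random search does not need to know which ones they are [1]. For arbitrary directions, Wang et al. [20] proposed searching a random Gaussian subspace. Sanyang and Kabán [16] built an Estimation of Distribution Algorithm (EDA) on this idea, called REMEDA. In one experiment they also ran an *idealised* EDA, which is handed the low dimensional problem, and found the two to be close. We ask how close any method can be guaranteed to come.

Throughout, $\mathcal X=[-1,1]^D$ and $f(x)=g(Ax)$ on $\mathbb R^D$, where $g$ is continuous and $A\in\mathbb R^{k\times D}$ has rank $k$. Thus $k$ is the intrinsic dimension, written $d_i$ in [16], and the row space $\Upsilon$ of $A$ is the intrinsic subspace. The idealised problem is to minimise $g$ starting from uniform samples of the zonotope
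$$Z_A=A\mathcal X .$$
As in the pseudocode of [16], $f$ may be evaluated anywhere. The box tells us where good values occur, and we do not require the returned point to belong to it.

**Definition.** The **price** of a distribution $\nu$ on $\mathbb R^D$, for intrinsic dimension $k$, is the least $c\le\infty$ such that
$$\nu\{x: Ax\in B\}\ \ge\ \frac1c\cdot\frac{\operatorname{vol}B}{\operatorname{vol}Z_A}$$
for every $A$ of rank $k$ and every Borel set $B\subseteq Z_A$.

So $c$ samples from $\nu$ are worth at least one idealised sample, on every problem. The guarantee available for REMEDA is of a different kind.

**Theorem 1 ([16]).** *Suppose $f$ has an optimiser $x^*\in\Upsilon\cap\mathcal X$, and let $R\in\mathbb R^{D\times d}$ be standard Gaussian. Let $\epsilon\in(0,1)$ and $\Delta=\sqrt d-\sqrt k-\sqrt{2\ln(1/\epsilon)}>0$. With probability at least $1-\epsilon$, some $y^*$ of norm at most $\|x^*\|_2/\Delta$ satisfies $f(Ry^*)=f(x^*)$.*

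This says that a large enough search box contains an optimiser. It does not say how much of that box is useful, and $\|x^*\|_2$ can be as large as $\sqrt D$. In fact the worst-case price of Gaussian embedding grows with $D$ whenever $k\ge2$, however the search box is chosen.

Section 2 shows that the product Cauchy law has price exactly $\pi^k$, and that the base $\pi$ is optimal as $D/k\to\infty$. It also shows how to use this law in an EDA. Section 3 reviews earlier work. Section 4 makes comparisons with embeddings and with arbitrary adaptive algorithms.

## 2 CIEDA: Cauchy initialised EDA

Algorithm 1 is the usual Gaussian EDA with a new first generation. A *standard Cauchy vector* has independent coordinates of density $1/(\pi(1+s^2))$. The *idealised EDA* is the same algorithm run on $g$, with step (1) replaced by uniform sampling from $Z_A$.

**Algorithm 1** CIEDA with initial population size $N_0$, later population size $N$, and $\mu\le\min(N,N_0)$ selected points

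```
Inputs: N0, N, μ, D
(1) P ← N0 independent standard Cauchy vectors in R^D
Do
    (2) Evaluate f on P and keep the μ best points
    (3) Fit a Gaussian to them by their sample mean and full covariance
    (4) P ← the best point so far, and N−1 samples from this Gaussian
Until the budget is used
Output: the best point found
```

No $D\times D$ matrix is needed. If $x_1,\dots,x_\mu$ are selected and have mean $\bar x$, a new point is $\bar x+\mu^{-1/2}\sum_j\zeta_j(x_j-\bar x)$, with independent standard Gaussian $\zeta_j$. This formula also explains why we concentrate on the first generation.

**Lemma 1.** *The images under $A$ of the populations of Algorithm 1 evolve by steps (2)–(4) applied to $g$.*

*Proof.* Selection depends only on the values $g(Ax)$, and the sampling formula commutes with linear maps. □

This is the familiar affine invariance, used for a singular map. It applies to REMEDA too, with $AR$ in place of $A$. The embedding matrix, its dimension and the search box therefore affect REMEDA's fitness values only through the projected initial population.

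The next theorem describes that population for CIEDA. For a set $S\subseteq\{1,\dots,D\}$ of size $k$, let $A_S$ be the corresponding square submatrix. All sums over $S$ run over these sets.

**Theorem 2.** *Let $A$ have rank $k$, let $C$ be a standard Cauchy vector in $\mathbb R^D$, and let $p_A$ be the continuous density of $AC$. For every $u\in\mathbb R^D$,*
$$p_A(Au)\ \ge\ \frac{1}{\pi^k\sum_S|\det A_S|\prod_{j\in S}(1+u_j^2)}.\tag{1}$$

*Proof.* We write the density as the squared norm of the constant function on a fibre of $A$, and expand that function in an explicit orthogonal basis.

*Step 1: the fibre.* Fourier inversion gives
$$p_A(z)=(2\pi)^{-k}\int_{\mathbb R^k}\exp\big(-i\langle\omega,z\rangle-\|A^T\omega\|_1\big)\,d\omega.\tag{2}$$
By dominated convergence this is jointly continuous in $z$ and in the rank $k$ matrix $A$. We may therefore assume that every $A_S$ is invertible. If $D=k$, a change of variables gives equality in (1), so let $D>k$.

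Put $z=Au$ and $L=\{x:Ax=z\}$. Let $\lambda$ be $(D-k)$-dimensional Lebesgue measure on $L$, divided by $\sqrt{\det AA^T}$. For each $S$, the coordinates outside $S$ parametrise $L$. With $K=A_S^{-1}A_{S^c}$, the Jacobian of this parametrisation is
$$\sqrt{\det(I+K^TK)}=\sqrt{\det(I+KK^T)}=\sqrt{\det AA^T}\,/\,|\det A_S|.$$
Hence, for every $S$,
$$d\lambda=|\det A_S|^{-1}\prod_{j\notin S}dx_j.\tag{3}$$
Define
$$w(x)=\prod_{j=1}^D\frac1{\pi(1+x_j^2)},\qquad \langle F,G\rangle=\int_LF\,\overline G\,w\,d\lambda .$$
The substitution $x\mapsto(Ax,x_{S^c})$ shows that $\int_Lw\,d\lambda$, as a function of $z$, is a density of $AC$. It is continuous by (3) and dominated convergence. Therefore $p_A(z)=\|1\|^2$.

*Step 2: an orthogonal family.* Choose $b\in\mathbb R^k$ such that no vector $A_S^{-1}b$ has a zero entry. This excludes only finitely many hyperplanes. Let $\xi^S\in\mathbb R^D$ be the solution of $A\xi=b$ supported on $S$, and put
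$$\sigma_j^S=\operatorname{sgn}\xi^S_j,\qquad e_S(x)=\prod_{j\in S}\big(x_j+i\sigma^S_j\big).$$
Since $|e_S(x)|^2=\prod_{j\in S}(1+x_j^2)$, equation (3) gives
$$\|e_S\|^2=\frac1{\pi^k|\det A_S|}.\tag{4}$$

Let $S\ne S'$, and let $\eta=\xi^S-\xi^{S'}$. This is a nonzero vector in $\ker A$. The function $H=\pi^De_S\overline{e_{S'}}\,w$ is a product of one factor for each coordinate:

| Position of $j$ | Factor of $H$ |
|---|---|
| in exactly one of $S,S'$ | $1/(x_j-i\operatorname{sgn}\eta_j)$ |
| in both, with $\sigma^S_j=\sigma_j^{S'}$ | $1$ |
| in both, with $\sigma^S_j=-\sigma_j^{S'}$ | $(x_j+i\operatorname{sgn}\eta_j)/(x_j-i\operatorname{sgn}\eta_j)$ |
| in neither, so that $\eta_j=0$ | $1/(1+x_j^2)$ |

Here we used that $\operatorname{sgn}\eta_j=\sigma_j^S$ on $S\setminus S'$ and in the third row, while $\operatorname{sgn}\eta_j=-\sigma_j^{S'}$ on $S'\setminus S$.

Fix $x\in L$ and consider the rational function $\tau\mapsto H(x+\tau\eta)$. Each of its poles has imaginary part $1/|\eta_j|>0$ for some $j$. At least two coordinates fall in the first row, so the function is $O(|\tau|^{-2})$ at infinity. Closing the contour in the lower half-plane gives
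$$\int_{\mathbb R}H(x+\tau\eta)\,d\tau=0.$$
By (4) and Cauchy–Schwarz, $H$ is integrable on $L$. Fubini's theorem along lines parallel to $\eta$ now gives $\langle e_S,e_{S'}\rangle=0$.

*Step 3: counting.* The complex polynomials of degree at most $k$ on the $(D-k)$-dimensional space $L$ form a vector space of dimension $\binom Dk$. The $e_S$ are $\binom Dk$ nonzero orthogonal elements of this space, so they form a basis. Write $1=\sum_Sc_Se_S$ on $L$, and evaluate at $u\in L$. Then
$$1=\Big|\sum_Sc_Se_S(u)\Big|^2\le\Big(\sum_S|c_S|^2\|e_S\|^2\Big)\Big(\sum_S\frac{|e_S(u)|^2}{\|e_S\|^2}\Big).$$
The first bracket is $\|1\|^2=p_A(Au)$. By (4), the second is the denominator in (1). □

The volume of a zonotope is $\operatorname{vol}Z_A=2^k\sum_S|\det A_S|$ [17]. Every $z\in rZ_A$ equals $Au$ for some $u\in[-r,r]^D$. So (1) implies
$$p_A(z)\operatorname{vol}Z_A\ \ge\ \Big(\frac{2}{\pi(1+r^2)}\Big)^k\qquad(z\in rZ_A,\ r\ge0).\tag{5}$$
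Equality holds for $A=(I_k\;0)$ and $z=(r,\dots,r)$.

To prove that other distributions cannot do better, we let the subspace be Cauchy as well. Then every fixed point has a Cauchy image, while $Z_A$ is close to a fixed cube.

**Lemma 2.** *Fix $t\in(0,1)$. There are numbers $\theta_n\to1$, depending only on $n\ge2$ and $t$, with the following property. Whenever $D\ge nk$, there are a random $A\in\mathbb R^{k\times D}$ and an event $E$ of probability $\theta_n^k$ such that:*

*(i) On $E$, each row of $A$ has $\ell_1$ norm at most $1$, and $[-t,t]^k\subseteq Z_A\subseteq[-1,1]^k$.*

*(ii) For every $x\in\mathbb R^D$ and $0<a<a'$,*
$$\Pr\big(Ax\in[a,a']^k\big)\le\Big(\frac{\ln(a'/a)}{2\pi}\Big)^k.$$

*Proof.* Support the rows on disjoint blocks of $n$ coordinates. Fill the blocks with independent standard Cauchy variables multiplied by $(1+t)/(2h_n)$, where $h_n=\frac2\pi n\ln n$. If $W_1,\dots,W_k$ are the $\ell_1$ norms of the rows, then $Z_A=\prod_j[-W_j,W_j]$. Let $E$ be the event that all $W_j\in[t,1]$, and put $\theta_n=\Pr(t\le W_1\le1)$. This gives (i).

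To see that $\theta_n\to1$, truncate $n$ independent absolute Cauchy variables at $M=n\sqrt{\ln n}$. The probability that any exceeds $M$ is at most $2n/(\pi M)\to0$. The truncated sum has mean $\frac n\pi\ln(1+M^2)\sim h_n$ and variance at most $2nM/\pi=o(h_n^2)$. Thus $W_1\to(1+t)/2$ in probability.

For (ii), the coordinates of $Ax$ are independent. Each is either zero or centred Cauchy with some scale $\gamma>0$. In the latter case its density at $s>0$ is $\gamma/(\pi(\gamma^2+s^2))\le1/(2\pi s)$. Integrating over $[a,a']$ finishes the proof. □

**Theorem 3.** *For all $D\ge k\ge1$, the standard Cauchy vector has price exactly $\pi^k$. Conversely, for each $\delta\in(0,\pi)$ there is an $n$ such that, for all $k$ and all $D\ge nk$, every distribution on $\mathbb R^D$ has price at least $(\pi-\delta)^k$.*

*Proof.* The first assertion follows from (5) with $r=1$ and its equality case.

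Let $\nu$ have finite price $c$. Take $A$ from Lemma 2 and let $Q=[a,t]^k$, where $0<a<t$. On $E$ we have $\nu\{x:Ax\in Q\}\ge(t-a)^k/(2^kc)$. Averaging over $A$ and using (ii),
$$\frac{\theta_n^k(t-a)^k}{2^kc}\le\Big(\frac{\ln(t/a)}{2\pi}\Big)^k.$$
Letting $a\uparrow t$ gives $c\ge(\pi t\theta_n)^k$. Choose $t$ close to $1$, and then $n$ large. □

When the initial population is large, the comparison extends to the whole run.

**Theorem 4.** *Fix $A,g,\mu,N$. Suppose that the level sets of $g$ have volume zero, and that some interior point $z^*$ of $Z_A$ satisfies $\inf_{\|z-z^*\|\ge r}g(z)>g(z^*)$ for all $r>0$. Put*
$$\kappa=p_A(z^*)\operatorname{vol}Z_A\ \ge\ \pi^{-k}.$$
*Compare the image under $A$ of CIEDA, started with $N_0$ points, with the idealised EDA started with $\lfloor\kappa N_0\rfloor$ points. Record both runs from the first selected set onwards. The total variation distance between their laws tends to zero as $N_0\to\infty$.*

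*Proof.* By Lemma 1 it suffices to compare the first selected sets. The $\mu$ best of $n$ independent points with density $q$ have joint density
$$\frac{n!}{(n-\mu)!}\,\prod_{j=1}^\mu q(z_j)\,\Big(1-\int_{\{g<g(z_\mu)\}}q\Big)^{n-\mu}$$
on the set $g(z_1)<\dots<g(z_\mu)$.

Work under the idealised law, with $N_0'=\lfloor\kappa N_0\rfloor$. Let $V$ be the fraction of $Z_A$ on which $g<g(z_\mu)$. It is distributed as the $\mu$-th smallest of $N_0'$ uniform variables, so $N_0V$ is bounded in probability. Also $g(z_\mu)\to g(z^*)$ in probability. By hypothesis, the set $\{g\le g(z_\mu)\}$ then shrinks to $z^*$. With probability tending to one it lies in $Z_A$, and on it $p_A\operatorname{vol}Z_A=\kappa+o(1)$.

The ratio of the CIEDA density to the idealised density is therefore
$$\Lambda=(1+o(1))\Big(\frac{\kappa N_0}{N_0'}\Big)^{\mu}\,\frac{\big(1-(\kappa+o(1))V\big)^{N_0-\mu}}{(1-V)^{N_0'-\mu}},$$
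with the error terms understood in probability. So $\Lambda\to1$ in probability, and the total variation distance $\mathbb E(1-\Lambda)_+$ tends to zero. □

## 3 Related Work

The theory of random embeddings has mainly studied whether an embedding contains an optimiser. After [20] and [16], Cartis and Otemissov [4] found the exact law of the norm of the shortest embedded solution. Cartis, Massart and Otemissov [3] bounded success probabilities by conic integral geometry. The choice of search domain is studied in [2], and embeddings that stay inside the box in [9, 13]. We know of no earlier determination of the cost relative to sampling in the true subspace.

Permission to leave the box is essential. Doerr and Mayer [6] show that recovering a ridge function from evaluations in the cube needs exponentially many of them. Their argument also applies to the price. If $a$ has independent entries $\pm1/D$, Hoeffding's inequality gives $\Pr(\langle a,x\rangle\ge\frac12)\le e^{-D/8}$ for each $x\in\mathcal X$. So any distribution supported in $\mathcal X$ has price at least $e^{D/8}/4$ for $k=1$.

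Cauchy sampling has been studied empirically in EDAs [15] and in one-shot hyperparameter search [5]. Its connection with the $\ell_1$ norm underlies the sketches of Indyk [8] and the subspace embeddings of Sohler and Woodruff [18], refined in [19]. These are the closest precedents for independence of $D$. Since $Z_A$ has support function $\|A^T\omega\|_1$, they place the image of a search box between $Z_A$ and a dilate of it by a factor nearly linear in $k$. This compares volumes within $k^{O(k)}$, whereas (5) is a sharp pointwise comparison of densities.

At $z=0$, formula (2) reads $p_A(0)=(2\pi)^{-k}k!\operatorname{vol}Z_A^\circ$, where $Z_A^\circ$ is the polar body; see Molchanov [10]. The case $r=0$ of (5) is thus Reisner's inequality $\operatorname{vol}Z_A\operatorname{vol}Z_A^\circ\ge4^k/k!$ [14, 7]. Its extension to all symmetric bodies, the symmetric Mahler conjecture, is the subject of the recent preprint [12]. For $p_A$, these results bound only the maximum, which by (2) is attained at the origin. We need the minimum over $Z_A$.

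Reproducing kernels were brought to Mahler's problem by Nazarov [11]. Our Step 3 is the standard Christoffel function bound. The family in Step 2 is modelled on the Takenaka–Malmquist rational functions, with signs suggested by tilings of zonotopes [17].

## 4 Comparisons

### 4.1 Function classes and performance measures

The comparisons in this section are worst-case theorems; we report no experiments. Besides the price, we use the number of evaluations needed to get below a value to reach $v$.

A *black-box algorithm* evaluates $f$ at points of $\mathbb R^D$ chosen adaptively, and possibly at random. It knows $D$, $k$, $v$ and the function class, but not $A$ or $g$. Let $T$ be the index of its first evaluation with $f<v$. The *complexity* of a class is
$$\sup_D\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,T .$$
We consider two classes, for $m,\varepsilon\in(0,1)$.

- $\mathcal M(k,m)$ consists of the instances for which $\{g<v\}$ occupies at least a fraction $m$ of $Z_A$.
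- $\mathcal L(k,\varepsilon)$ consists of the instances for which $|f(x)-f(x')|\le\|x-x'\|_\infty$ on $\mathbb R^D$ and $v=\min_{\mathcal X}f+\varepsilon$.

### 4.2 Results and Discussion

We first price an initial individual $Ry$ of an embedding method. The randomness of $R$ is included in its law.

**Theorem 5.** *Let $R\in\mathbb R^{D\times d}$, and let $y\in\mathbb R^d$ be independent of $R$.*

*(a) If $R$ has independent standard Gaussian entries, then for any $d$ and any law of $y$, the price of $Ry$ is at least*
$$\Big(\frac{\pi e}{2k}\Big)^{k/2}(D-k+1)^{(k-1)/2}.$$

*(b) If $R$ has independent standard Cauchy entries and $y$ is uniform on $[-2/d,2/d]^d$, the price of $Ry$ is at most $\pi^k(1-\frac1{3d})^{-k}$. For $d\ge k$ this is at most $\frac32\pi^k$.*

*Proof.* (a) Let $n=D-k+1$. Give the first row of $A$ the entry $n^{-1/2}$ in each of the first $n$ positions, and zeros elsewhere. Let the other rows be the last $k-1$ coordinate vectors. The rows are orthonormal, and $Z_A=[-\sqrt n,\sqrt n]\times[-1,1]^{k-1}$.

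Given $y$, the vector $ARy$ is a centred isotropic Gaussian. Maximising over its variance bounds its density at $z\neq0$ by $(k/(2\pi e\|z\|_2^2))^{k/2}$. Let $B\subseteq Z_A$ shrink to $(\sqrt n,0,\dots,0)$. This shows that the price is at least $(2\pi en/k)^{k/2}/(2^k\sqrt n)$, as claimed.

(b) Given $y$, the vector $Ry$ has the law of $\gamma C$, where $\gamma=\|y\|_1$ has mean $1$ and variance $1/(3d)$. By (5) with $r=1/\gamma$, for $z\in Z_A$,
$$\gamma^{-k}p_A(z/\gamma)\operatorname{vol}Z_A\ge\pi^{-k}\Big(\frac{2\gamma}{1+\gamma^2}\Big)^k.$$
Since $2\gamma/(1+\gamma^2)\ge1-(\gamma-1)^2$, the bracket has mean at least $1-\frac1{3d}$. Jensen's inequality gives the first bound, and Bernoulli's inequality gives the second. □

In the example used for (a), the projection of $\mathcal X$ onto $\Upsilon$ equals $\Upsilon\cap\mathcal X$, so the loss occurs within the setting of Theorem 1. Part (b) removes the dependence on $D$ by changing only REMEDA's matrix and search box. It concerns one individual, and individuals that share $R$ are dependent.

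Table 1: Worst-case price of an initial individual. The last column uses the sizes tested in [16].

| Sampler | Price | $D=1000,\ k=5$ |
|---|---|---|
| Gaussian embedding, any $d$ and any fixed box | $\ge(\frac{\pi e}{2k})^{k/2}(D-k+1)^{(k-1)/2}$ | $>6.6\times10^5$ |
| Cauchy embedding, $d\ge k$, box $[-\frac2d,\frac2d]^d$ | $\le\frac32\pi^k$ | $<460$ |
| CIEDA | $\pi^k$ | $\approx306$ |

The exponential dependence on $k$ comes from the shape of $\mathcal X$. Suppose that $\mathcal X$ were the Euclidean unit ball. Every orthogonal projection of $\mathcal N(0,I/k)$ onto $k$ dimensions has density at least $(k/(2\pi e))^{k/2}$ on the unit ball. The price would then be at most $\Gamma(\frac k2+1)(2e/k)^{k/2}\sim\sqrt{\pi k}$.

### 4.3 Scalability

An adaptive algorithm might hope to learn the subspace and avoid the factor $\pi^k$. In the worst case it cannot.

**Theorem 6.** *The complexity $T_{\mathcal M}$ of $\mathcal M(k,m)$ satisfies*
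$$\Big(1-(2k+1)\,m^{1/(k+1)}\Big)\frac{\pi^k}m\ \le\ T_{\mathcal M}\ \le\ \frac{\pi^k}m .$$
*Independent Cauchy sampling achieves the upper bound. If $A$ is disclosed to the algorithm, the complexity is exactly $1/m$. For fixed $k$, the ratio of the two complexities therefore tends to $\pi^k$ as $m\to0$.*

*Proof.* By Theorem 3, each Cauchy sample succeeds with probability at least $m/\pi^k$. This proves the upper bound.

Put $\delta=m^{1/(k+1)}$. The lower bound is trivial unless $\delta<\frac12$, so assume this and set $a=1-2\delta$. Choose $t\in(a,1)$ close enough to $1$ that there is a rational $q$ with
$$m\Big(\frac2{t-a}\Big)^k\le q<1 .$$
Draw $A$ from Lemma 2, conditioned on $E$. Cut $Q=[a,t]^k$ into $M$ congruent slabs, where $qM$ is an integer. Choose $qM$ of them uniformly at random, independently of $A$, and let $U$ be the union of their interiors. Set
$$g(z)=-\operatorname{dist}(z,\mathbb R^k\setminus U),\qquad v=0.$$
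By Lemma 2(i), every such instance belongs to $\mathcal M(k,m)$.

Fix an algorithm, and let $x_1,x_2,\dots$ be the points it evaluates when every answer is zero. They are independent of $(A,U)$, and $T=\min\{j:Ax_j\in U\}$. Let $J_\ell$ be the number of $j\le\ell$ with $Ax_j\in Q$. Lemma 2(ii), after conditioning on $E$, gives
$$\mathbb E J_\ell\le\ell\beta,\qquad\beta=\Big(\frac{\ln(t/a)}{2\pi\theta_n}\Big)^k .$$
The first $\ell$ images meet the interiors of at most $J_\ell$ slabs. For fixed $\ell$ and large $M$, the probability that none of these slabs was chosen is at least $(1-\frac{qM}{M-\ell})^{J_\ell}$. By Jensen's inequality,
$$\Pr(T>\ell)\ge\Big(1-\frac{qM}{M-\ell}\Big)^{\ell\beta}.$$
The algorithm's worst-case expected time is at least $\sum_{\ell\ge0}\Pr(T>\ell)$ for every $M$. Letting $M\to\infty$ and using Fatou's lemma bounds it below by
$$\frac1{1-(1-q)^\beta}\ \ge\ \frac{1-q}{q\beta}.\tag{6}$$
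Now let $n\to\infty$, and then let $t\to1$ and $q\to\delta$. The limit of $\beta$ is $(\ln(1/a)/(2\pi))^k\le(\delta/(\pi a))^k$. Hence
$$T_{\mathcal M}\ge(1-\delta)(1-2\delta)^k\frac{\pi^k}{m}\ge\big(1-(2k+1)\delta\big)\frac{\pi^k}m .$$

If $A$ is disclosed, uniform sampling from $Z_A$ takes expected time at most $1/m$. For the converse, repeat the slab argument with $A=(I_k\;0)$, $Q=[-1,1]^k$ and $\beta=1$. The left side of (6) becomes $1/q$, and we let $q\downarrow m$. □

The same factor appears for Lipschitz functions, where the hard instances have a single basin.

**Theorem 7.** *The complexity $T_{\mathcal L}$ of $\mathcal L(k,\varepsilon)$ satisfies*
$$\frac12\Big(\frac{\pi(1-\varepsilon^2)}\varepsilon\Big)^k\ \le\ T_{\mathcal L}\ \le\ \Big(\frac{\pi e^{\varepsilon}}\varepsilon\Big)^k .$$
*Independent Cauchy sampling achieves the upper bound. If $A$ is disclosed, the complexity is at most $((1+\varepsilon)/\varepsilon)^k$.*

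*Proof.* Let $x^*$ minimise $f$ on $\mathcal X$. Then $g<v$ on the interior of $Ax^*+\varepsilon Z_A$. This set has volume $\varepsilon^k\operatorname{vol}Z_A$ and lies in $(1+\varepsilon)Z_A$. Uniform sampling from $(1+\varepsilon)Z_A$ proves the last assertion. Inequality (5) with $r=1+\varepsilon$ proves the upper bound, because $(1+r^2)/2=1+\varepsilon+\varepsilon^2/2\le e^\varepsilon$.

For the lower bound, fix $t\in(\varepsilon,1)$ and draw $A$ from Lemma 2, conditioned on $E$. Take
$$g(z)=\min\{\varepsilon,\ \|z-(t,\dots,t)\|_\infty\}.$$
By Lemma 2(i), $f$ satisfies the Lipschitz condition and $\min_{\mathcal X}f=0$. Every answer before time $T$ equals $\varepsilon$. Applying Lemma 2(ii) to the points evaluated when all answers equal $\varepsilon$, we get
$$\Pr(T\le\ell)\le\ell\beta,\qquad\beta=\Big(\frac1{2\pi\theta_n}\ln\frac{t+\varepsilon}{t-\varepsilon}\Big)^k .$$
Thus $\mathbb ET\ge\sum_{\ell\ge0}(1-\ell\beta)_+\ge1/(2\beta)$. Let $n\to\infty$ and then $t\to1$, and use $\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{2\varepsilon}{1-\varepsilon^2}$. □

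In both lower bounds the box contains a global minimiser of $f$. We do not impose the stronger condition of Theorem 1, that one lies in $\Upsilon\cap\mathcal X$.

## 5 Conclusions and Future Work

When points may leave the box, the worst-case cost of not knowing a $k$-dimensional intrinsic subspace is at most a factor $\pi^k$ relative to idealised uniform sampling. Independent Cauchy coordinates achieve this for all $k$ and $D$ at once, with nothing to tune. The factor is exact, even against adaptive algorithms, in the limit of large ambient dimension and rare targets. Under the assumptions of Theorem 4, it also bounds the extra initial sampling needed to reproduce an entire run of the idealised EDA, as the initial population grows.

Two questions remain. Our lower bounds use functions that are flat away from their targets, and functions that are informative everywhere may admit a smaller factor. Also, Theorem 5(b) averages over the embedding. It would be useful to know how large $d$ must be for a single draw of $R$ to give a comparable guarantee with high probability.
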